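# Limit sets and an exact convergence criterion for asymptotically regular composite viscosity iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(\alpha_nSx_n+(1-\alpha_n)T_nx_n)$ in a reflexive Banach space with a uniformly Gâteaux differentiable norm and the fixed point property. The mappings $T_n$ are nonexpansive and converge pointwise to $T$, with $F(T)=\bigcap_nF(T_n)\ne\emptyset$. The parameters tend to zero and $\sum(\alpha_n+\beta_n)=\infty$, but $\alpha_n/\beta_n$ need not converge in any sense. If $S$ and $f$ are continuous and set-contractive on average, every bounded asymptotically regular orbit is relatively compact, and its limit set consists of trajectories of an evolution inequality on $F(T)$. If $S$ and $f$ are Lipschitz and contractive on average, we determine this limit set exactly. In that case the orbit converges strongly if and only if two explicit variational inequalities have a common solution. For nonexpansive $S$ and contractive $f$, the averaging condition is the weakest one that guarantees compactness.

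*2020 Mathematics Subject Classification.* 47H06, 47H08, 47H09, 47J25.

*Key words and phrases.* Viscosity iteration, measure of noncompactness, limit set, variational inequality, accretive operator.

## 1. Introduction

Let $E$ be a real Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it has a Lipschitz constant less than $1$. We write $F(T)$ for the fixed point set of $T$. A sequence $\{x_n\}$ is *asymptotically regular* if $\|x_{n+1}-x_n\|\to0$.

To approximate a fixed point of a nonexpansive mapping $T$ in norm, Halpern [2] (with $f$ constant) and Moudafi [3] (with $f$ a contraction) used
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n .$$
Suzuki [4] showed that $f$ may be a Meir–Keeler contraction. Our subject is the composite scheme
$$\begin{cases}x_1\in C,\\ y_n=\alpha_nSx_n+(1-\alpha_n)T_nx_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\end{cases}\tag{1}$$
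where $\alpha_n,\beta_n\in[0,1]$. The case $S=I$ is due to Plubtieng and Wangkeeree [5]. The case $T_n=T$ in Hilbert space is due to Maingé and Moudafi [6].

Alimohammady and Dadashi [1, Theorem 1] treated (1) in a reflexive space with a uniformly Gâteaux differentiable norm and the fixed point property. They take $S$ nonexpansive and $f$ a contraction. They require $\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty$ for bounded $B$, and $F(T)=\bigcap_nF(T_n)\neq\emptyset$ for $T=\lim T_n$. Under the conditions

(C1) $\alpha_n/\beta_n\to0$,

(C2) $\beta_n\to0$ and $\sum\beta_n=\infty$,

they prove that every asymptotically regular orbit converges strongly.

Condition (C1) makes $S$ negligible in the limit. Other limits of the quotient have been considered in Hilbert space, for (1) and for related schemes [6, 7, 8]. Related hierarchical problems in uniformly smooth spaces are studied in [9]. The results known to us give sufficient conditions for convergence. They do not describe the orbit when $S$ and $f$ compete with persistently oscillating weights.

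In this paper we give such a description. Put
$$a_n=(1-\beta_n)\alpha_n,\qquad \gamma_n=a_n+\beta_n,\qquad \lambda_1=0,\quad \lambda_{n+1}=(1-\gamma_n)\lambda_n+a_n .$$
Thus $\lambda_n\in[0,1]$ is the accumulated weight of $S$. We replace (C1) and (C2) by

(H1) $\gamma_n\to0$ and $\sum\gamma_n=\infty$,

(H2) $\limsup_n\big(L\lambda_n+\kappa(1-\lambda_n)\big)<1$.

Here $L$ and $\kappa$ are constants attached to $S$ and $f$. We work in the same spaces as [1], but we need only pointwise convergence of $\{T_n\}$. Under (H1) and (H2) we prove the following for asymptotically regular orbits.

- Suppose $S$ and $f$ are continuous and multiply the measure of noncompactness by at most $L$ and $\kappa$. Then a bounded orbit is relatively compact, and its limit set is a union of trajectories of an evolution inequality on $F(T)$ (Theorem 1). This yields a convergence theorem in which $f$ need not be Lipschitz (Theorem 2).
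- Suppose $L$ and $\kappa$ are Lipschitz constants. Then the orbit is bounded, we identify its limit set, and its asymptotic behaviour depends on $\{T_n\}$ only through $F(T)$. The orbit converges if and only if two variational inequalities, determined by the lower and upper local densities of the weight of $S$, have a common solution (Theorem 3). This criterion decides convergence for each individual problem. The main theorem of [1] is contained in the case where both densities vanish.

For nonexpansive $S$ and contractive $f$, (H2) reads $\limsup\lambda_n<1$. It holds whenever $\alpha_n=O(\beta_n)$. Theorem 5 shows that if it fails, both compactness and independence of $\{T_n\}$ can fail on a bounded subset of a Hilbert space. Results for $\alpha_n/\beta_n\to\infty$ under additional error bounds, as in [6], are therefore complementary to ours.

Several tools are classical: minimizing an asymptotic distance, as in Reich [10]; rescaling time by the step sizes, as in Benaïm and Hirsch [11]; and set-contractions, which go back to Darbo [12]. The main new step is Proposition 1. It provides the compactness that time-rescaling arguments usually assume.

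## 2. Preliminaries

Throughout, $E$ is reflexive, its norm is uniformly Gâteaux differentiable, and its nonempty weakly compact convex subsets have the fixed point property for nonexpansive mappings. The preprint [13] announces that the last assumption follows from reflexivity; we do not use this.

The duality mapping is defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is single-valued and norm-to-weak\* uniformly continuous on bounded sets. Since $E$ is reflexive, a Lipschitz curve $z$ in $E$ is differentiable almost everywhere. At points of differentiability, $\frac{d}{ds}\|z\|^2=2\langle\dot z,Jz\rangle$.

For bounded $B\subset C$, let $\chi(B)$ be the infimum of all $r>0$ such that finitely many balls of radius $r$ with centres in $C$ cover $B$. Then $\chi(B)=0$ exactly when $B$ is relatively compact. We call $g:C\to C$ *$L$-set-Lipschitz* if it is continuous, is bounded on bounded sets, and satisfies $\chi(g(B))\le L\chi(B)$ for all bounded $B$. Every $L$-Lipschitz mapping has this property. When $C=E$, so does its sum with any continuous compact mapping.

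A mapping $T$ is *firmly nonexpansive* if
$$\|Tx-Ty\|\le\|t(x-y)+(1-t)(Tx-Ty)\|\qquad(0\le t\le1).$$
Resolvents of accretive operators are firmly nonexpansive [14]. So are finite or countable convex combinations of metric projections in a Hilbert space.

**Lemma 1** ([15]). *For $x,y\in E$ we have $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.*

**Lemma 2** ([10, 16]; see [1, Lemma 3]). *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $u\in C$. The solution of $u_t=tu+(1-t)Tu_t$ converges strongly, as $t\downarrow0$, to a point $Qu\in F(T)$. The mapping $Q$ is nonexpansive, and $\langle Qu-u,J(Qu-w)\rangle\le0$ for all $w\in F(T)$.*

**Lemma 3.** *Let $T$ and $Q$ be as in Lemma 2, and let nonexpansive mappings $T_n:C\to C$ converge pointwise to $T$. If $\{x_n\}\subset C$ and $x_n-T_nx_n\to0$, then*
$$\limsup_n\big(\|x_n-Qu\|-\|x_n-u\|\big)\le0\qquad(u\in C).$$

*Proof.* For fixed $t$ we have $\|x_n-Tu_t\|\le\|x_n-T_nx_n\|+\|x_n-u_t\|+\|T_nu_t-Tu_t\|$. Hence
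$$\|x_n-u_t\|\le t\|x_n-u\|+(1-t)\|x_n-u_t\|+o(1),$$
that is, $\|x_n-u_t\|\le\|x_n-u\|+o(1)$. Now let $t\downarrow0$. ∎

Assume (H1). Put $t_n=\sum_{k<n}\gamma_k$ and $\theta_n=a_n/\gamma_n$, with $\theta_n=0$ if $\gamma_n=0$. For $s\in\mathbb R$ put
$$n[s]=\min\{k\ge1:t_k\ge t_n+s\}.$$
Then $n[s]\to\infty$ and $t_{n[s]}-t_n\to s$ as $n\to\infty$. Also $n[0]\le n$ and $t_{n[0]}=t_n$.

Let $\hat\theta$ equal $\theta_n$ on $[t_n,t_{n+1})$ and $0$ on $(-\infty,0)$. Let $\Theta$ be the set of weak\* cluster points in $L^\infty(\mathbb R)$ of the translates $\hat\theta(t_n+\cdot)$. The *lower and upper local densities* are
$$\theta_-=\inf_{h>0}\liminf_{t\to\infty}\frac1h\int_t^{t+h}\hat\theta,\qquad \theta_+=\sup_{h>0}\limsup_{t\to\infty}\frac1h\int_t^{t+h}\hat\theta .$$
All these objects depend only on $\{\alpha_n\}$ and $\{\beta_n\}$.

**Lemma 4.** *The interval $[\theta_-,\theta_+]$ is the smallest closed interval in which every $\theta\in\Theta$ takes its values almost everywhere. If $\lambda_n\to\lambda$, then $\theta_-=\theta_+=\lambda$.*

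*Proof.* The mean of $\theta\in\Theta$ over an interval of length $h$ is a cluster value of $h^{-1}\int_t^{t+h}\hat\theta$ as $t\to\infty$. Conversely, since $t_{n+1}-t_n\to0$, every such cluster value equals $h^{-1}\int_0^h\theta$ for some $\theta\in\Theta$. The first assertion now follows from Lebesgue's differentiation theorem. The second follows from
$$\int_{t_m}^{t_n}\hat\theta=\lambda_n-\lambda_m+\sum_{k=m}^{n-1}\gamma_k\lambda_k.\qquad∎$$

## 3. Main results

In this section (H1) holds. The mappings $T_n:C\to C$ are nonexpansive and converge pointwise to $T$, and
$$F:=F(T)=\bigcap_nF(T_n)\ne\emptyset .$$
The letter $M$ denotes constants that may change from line to line.

Put $g_\sigma=\sigma S+(1-\sigma)f$ for $\sigma\in[0,1]$. Then (1) becomes
$$x_{n+1}=\gamma_nu_n+(1-\gamma_n)T_nx_n,\tag{2}$$
with $u_n=g_{\theta_n}(x_n)$. We first consider (2) for arbitrary anchors $u_n$.

**Proposition 1.** *Let $\{u_n\}\subset C$ be bounded, and let $\{x_n\}$ satisfy (2) and be asymptotically regular. Let $K\subset C$ be nonempty and compact, and let $\{b_n\}$ be a bounded sequence with $\operatorname{dist}(u_n,K)\le b_n$. Let $\ell_1\ge0$ and $\ell_{n+1}=(1-\gamma_n)\ell_n+\gamma_nb_n$. Then for every free ultrafilter $\mathcal U$ on $\mathbb N$ there is $w\in F$ with*
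$$\lim_{\mathcal U}\|x_n-w\|\le\lim_{\mathcal U}\ell_n .$$

*Proof.* For $w\in F$ put $M_w=\sup_n\|u_n-w\|$. Then $\|x_{n+1}-w\|\le(1-\gamma_n)\|x_n-w\|+\gamma_nM_w$. Hence $\{x_n\}$ is bounded and
$$\|x_k-w\|\le\|x_m-w\|+M_w(t_k-t_m)\qquad(k\ge m).\tag{3}$$
By (2) and asymptotic regularity, $x_n-T_nx_n\to0$. So Lemma 3 applies.

*Step 1: asymptotic radii.* For $s\in\mathbb R$ and $u\in C$ define
$$\psi_s(u)=\lim_{\mathcal U}\|x_{n[s]}-u\|,\qquad \psi_s^+(u)=\limsup_{h\downarrow0}\psi_{s+h}(u),\qquad \ell(s)=\lim_{\mathcal U}\ell_{n[s]} .$$
The function $\ell$ is Lipschitz. The functions $\psi_s$ and $\psi_s^+$ are convex and $1$-Lipschitz, and they differ from $\|u\|$ by at most $\sup_n\|x_n\|$. By reflexivity they attain their minima on $C$, within a bounded set independent of $s$. By Lemma 3, replacing $u$ by $Qu$ does not increase them. So each has a minimizer in $F$.

Put $r(s)=\min_C\psi_s$; this is a bounded function. By (3), $s\mapsto\psi_s(w)-M_ws$ is nonincreasing for $w\in F$. Consequently
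$$r(s')\le r(s)+M(s'-s)\qquad(s'>s),\tag{4}$$
$$\psi_s^+(w)=\lim_{h\downarrow0}\psi_{s+h}(w)\le\psi_s(w)\quad(w\in F),\qquad \min_C\psi_s^+\le r(s).\tag{5}$$

*Step 2: an inequality valid on a whole time window.* Fix $\varepsilon>0$ and $s\in\mathbb R$, and let $w\in F$ minimize $\psi_s^+$. We claim that there is $h_0>0$ such that, whenever $0<h'<h\le h_0$, the following holds for $\mathcal U$-almost all $n$:
$$\langle u-w,J(x_k-w)\rangle\le\varepsilon^2\qquad(u\in K,\ \ n[s+h']\le k\le n[s+h]).\tag{6}$$
The set $K$ is compact and $\{J(x_k-w)\}$ is bounded. It therefore suffices to prove the claim for one fixed $u\in K$, with an arbitrary bound $3\eta>0$ in place of $\varepsilon^2$.

Choose $\nu\in(0,1)$ so small that $u'=w+\nu(u-w)$ satisfies
$$|\langle u-w,J(x_k-w)-J(x_k-u')\rangle|\le\eta\quad\text{for all }k.$$
Put $w'=Qu'$. By Lemma 1,
$$\|x_k-u'\|^2\le\|x_k-w\|^2-2\nu\langle u-w,J(x_k-u')\rangle .$$
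Together with Lemma 3, this gives, for all large $k$,
$$\langle u-w,J(x_k-w)\rangle\le\frac{\|x_k-w\|^2-\|x_k-w'\|^2}{2\nu}+2\eta .\tag{7}$$
For $k$ in the range of (6), two applications of (3) give
$$\|x_k-w\|-\|x_k-w'\|\le\|x_{n[s+h']}-w\|-\|x_{n[s+h]}-w'\|+(M_w+M_{w'})(t_{n[s+h]}-t_{n[s+h']}).$$
The right side does not depend on $k$. Its limit along $\mathcal U$ is
$$\psi_{s+h'}(w)-\psi_{s+h}(w')+(M_w+M_{w'})(h-h').$$
By (5), this tends to $\psi_s^+(w)-\psi_s^+(w')\le0$ as $h\downarrow0$, uniformly in $h'\in(0,h)$. Now $\nu$ is fixed and $\|x_k-w\|+\|x_k-w'\|$ is bounded. So if $h_0$ is small, the fraction in (7) is at most $\eta$ throughout the window, for $\mathcal U$-almost all $n$. This proves the claim.

*Step 3: decay of the radius.* Put $d_k=\|x_k-w\|$, and choose $\hat u_k\in K$ with $\|u_k-\hat u_k\|\le b_k$. Apply $J(x_{k+1}-w)$ to
$$x_{k+1}-w=(1-\gamma_k)(T_kx_k-w)+\gamma_k(u_k-\hat u_k)+\gamma_k(\hat u_k-w).$$
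For $n[s+h']\le k<n[s+h]$, inequality (6) yields
$$d_{k+1}^2\le\big((1-\gamma_k)d_k+\gamma_kb_k\big)d_{k+1}+\gamma_k\varepsilon^2 .$$
Thus either $d_{k+1}\le\varepsilon$ or $d_{k+1}\le(1-\gamma_k)d_k+\gamma_k(b_k+\varepsilon)$. In both cases
$$(d_{k+1}-\ell_{k+1}-\varepsilon)_+\le e^{-\gamma_k}(d_k-\ell_k-\varepsilon)_+ .$$
Iterate over the window, pass to the limit along $\mathcal U$, and let $h'\downarrow0$. By (5), the function
$$G(s)=e^s\big(r(s)-\ell(s)-\varepsilon\big)_+$$
satisfies $G(s+h)\le G(s)$ for $0<h\le h_0$, where $h_0$ depends on $s$. By (4), it also satisfies $G(s)\le\liminf_{s'\uparrow s}G(s')$.

Fix $s_0<0$ and consider the set $\{s\in[s_0,0]:G(s)\le G(s_0)\}$. It contains its supremum by the second property, and this supremum is $0$ by the first. So $G(0)\le G(s_0)$. Letting $s_0\to-\infty$ gives $G(0)=0$. Since $\varepsilon$ was arbitrary, $r(0)\le\ell(0)$.

Finally, $t_{n[0]}=t_n$ implies $\ell_{n[0]}=\ell_n$. By (3) it also implies $\|x_n-w\|\le\|x_{n[0]}-w\|$ for all $w\in F$. Hence any minimizer of $\psi_0$ in $F$ has the required property. ∎

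Let $\theta:\mathbb R\to[0,1]$ be measurable. A *$\theta$-trajectory* is a bounded Lipschitz curve $z:\mathbb R\to F$ such that, for almost every $s$,
$$\big\langle\dot z(s)+z(s)-g_{\theta(s)}(z(s)),\,J(z(s)-w)\big\rangle\le0\quad\text{for all }w\in F.\tag{8}$$
The corresponding stationary problem with weight $\sigma\in[0,1]$ is
$$\mathrm{VI}(\sigma):\qquad p\in F,\qquad\langle p-g_\sigma(p),J(p-w)\rangle\le0\quad\text{for all }w\in F.$$
We write $\omega$ for the set of strong cluster points of $\{x_n\}$.

**Theorem 1.** *Let $S$ be $L$-set-Lipschitz, let $f$ be $\kappa$-set-Lipschitz, and assume (H2). Suppose that the sequence $\{x_n\}$ generated by (1) is bounded and asymptotically regular. Then:*

*(i) $\{x_n\}$ is relatively compact and $\omega\subset F$.*

*(ii) Let $\mathcal U$ be a free ultrafilter, and let $\theta\in\Theta$ be the weak\* limit of $\hat\theta(t_n+\cdot)$ along $\mathcal U$. Then $z(s)=\lim_{\mathcal U}x_{n[s]}$ is a $\theta$-trajectory with values in $\omega$, and $z(0)=\lim_{\mathcal U}x_n$.*

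*Proof.* (i) Put $\mu_n=L\lambda_n+\kappa(1-\lambda_n)$ and $\bar\mu=\limsup\mu_n<1$. Then
$$\mu_{n+1}=(1-\gamma_n)\mu_n+La_n+\kappa\beta_n.\tag{9}$$
Let $\rho=\chi(\{x_n\})$ and $\eta>0$. There are finite sets $K_1,K_2\subset C$ such that
$$\operatorname{dist}(Sx_n,K_1)\le L\rho+\eta,\qquad\operatorname{dist}(f(x_n),K_2)\le\kappa\rho+\eta\qquad(n\ge1).$$
By (9), Proposition 1 applies with
$$K=\operatorname{conv}(K_1\cup K_2),\qquad b_n=\rho\big(L\theta_n+\kappa(1-\theta_n)\big)+\eta,\qquad\ell_n=\rho\mu_n+\eta .$$

It follows that finitely many open balls of radius $\rho\bar\mu+2\eta$ with centres in $F$ contain $x_n$ for all large $n$. Indeed, otherwise the sets $\{n:\|x_n-w\|\ge\rho\bar\mu+2\eta\}$, $w\in F$, would have infinite finite intersections. They would then all belong to one free ultrafilter, contrary to Proposition 1.

Hence $\rho\le\rho\bar\mu+2\eta$ for every $\eta>0$, so $\rho=0$. The same covering now shows that $\operatorname{dist}(x_n,F)\to0$.

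(ii) By (i), $z(s)$ exists as a norm limit and belongs to $\omega$. Taking $w=z(s)$ in (3) shows that $z$ is Lipschitz and that $\lim_{\mathcal U}x_n=z(0)$. Moreover, for $s<s'$,
$$\lim_{\mathcal U}\ \max_{n[s]\le k\le n[s']}\|x_k-z(t_k-t_n)\|=0.\tag{10}$$
To see this, partition $[s,s']$ by points $s_i$ with mesh $h$, and apply (3) with $w=z(s_i)$ on each piece. The limit in (10) is then at most $Mh$, and $h$ is arbitrary.

Fix $w\in F$. The functions
$$A(x)=\langle Sx-x,J(x-w)\rangle,\qquad B(x)=\langle f(x)-x,J(x-w)\rangle$$
are continuous, hence uniformly continuous on the closure of $\{x_n\}$. By Lemma 1,
$$\|x_{k+1}-w\|^2\le(1-\gamma_k)^2\|x_k-w\|^2+2\gamma_k\langle u_k-w,J(x_{k+1}-w)\rangle .$$
The set $\{u_k\}$ is relatively compact and $x_{k+1}-x_k\to0$. So replacing $J(x_{k+1}-w)$ by $J(x_k-w)$ changes the right side by $o(\gamma_k)$. Thus
$$\|x_{k+1}-w\|^2-\|x_k-w\|^2\le2\gamma_k\big(\theta_kA(x_k)+(1-\theta_k)B(x_k)\big)+o(\gamma_k).$$
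Sum over $n[s]\le k<n[s']$. By (10) and weak\* convergence along $\mathcal U$,
$$\|z(s')-w\|^2-\|z(s)-w\|^2\le2\int_s^{s'}\big(\theta(t)A(z(t))+(1-\theta(t))B(z(t))\big)\,dt .$$
Let $s$ be a Lebesgue point of $\theta$ at which $z$ is differentiable. Dividing by $s'-s$ and letting $s'\downarrow s$ gives (8). The exceptional null set does not depend on $w$. ∎

The next theorem needs no Lipschitz condition on $S$ or $f$, and its sign condition is imposed only on $F$.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that $\lambda_n\to\lambda$ and that some $p\in F$ satisfies*
$$\langle x-g_\lambda(x),J(x-p)\rangle>0\qquad(x\in F\setminus\{p\}).$$
*Then $x_n\to p$ strongly.*

*Proof.* Let $q$ be a point of the compact set $\omega$ farthest from $p$. By Theorem 1 and Lemma 4, there is a trajectory $z$ in $\omega$ with constant weight $\lambda$ and $z(0)=q$. By (8),
$$\|q-p\|^2-\|z(-1)-p\|^2\le-2\int_{-1}^0\langle z-g_\lambda(z),J(z-p)\rangle\,ds .$$
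The left side is nonnegative. If $q\ne p$, the right side is negative, because the integrand is continuous, nonnegative, and positive at $0$. Hence $\omega=\{p\}$, and relative compactness gives $x_n\to p$. ∎

For Lipschitz mappings the description is complete.

**Theorem 3.** *Let $S$ be $L$-Lipschitz, let $f$ be $\kappa$-Lipschitz, and assume (H2). Then the sequence $\{x_n\}$ generated by (1) is bounded. If it is asymptotically regular, it is relatively compact and the following hold.*

*(i) For each $\theta\in\Theta$ there is exactly one $\theta$-trajectory $z^\theta$, and*
$$\omega=\{z^\theta(0):\theta\in\Theta\}.$$

*(ii) Let $\{T_n'\}$ satisfy the standing assumptions with the same set $F$. If $\{x_n'\}$ is an asymptotically regular orbit of (1) with $T_n'$ in place of $T_n$, then $\|x_n-x_n'\|\to0$.*

*(iii) The sequence $\{x_n\}$ converges strongly if and only if $\mathrm{VI}(\theta_-)$ and $\mathrm{VI}(\theta_+)$ have a common solution. In that case the common solution is unique and is the limit.*

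*Proof.* The mapping $W_n=a_nS+\beta_nf+(1-\gamma_n)T_n$ has Lipschitz constant $q_n=1-\gamma_n+La_n+\kappa\beta_n$. By (9),
$$q_n-1=\mu_{n+1}-\mu_n-\gamma_n(1-\mu_n).$$
By (H2), there are $\delta>0$ and $M_0$ such that, for all $m\le n$,
$$\sum_{k=m}^{n-1}(q_k-1)\le M_0-\delta(t_n-t_m),\qquad\prod_{k=m}^{n-1}q_k\le e^{M_0-\delta(t_n-t_m)}.\tag{11}$$
For $w\in F$ we have $\|x_{n+1}-w\|\le q_n\|x_n-w\|+M\gamma_n$. Since $\sum_{k<n}\gamma_ke^{-\delta(t_n-t_{k+1})}\le e^\delta/\delta$, the sequence $\{x_n\}$ is bounded. If it is asymptotically regular, Theorem 1 applies.

Let $\theta\in\Theta$ and put $c(t)=L\theta(t)+\kappa(1-\theta(t))-1$. Passing to the limit in (11) gives
$$\int_s^{s'}c(t)\,dt\le M_0-\delta(s'-s)\qquad(s<s').$$
Let $z$ and $\tilde z$ be $\theta$-trajectories. Use each as the test point in inequality (8) for the other, and add. This gives
$$\frac d{ds}\|z-\tilde z\|^2\le2c\,\|z-\tilde z\|^2\quad\text{almost everywhere}.$$
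Therefore
$$\|z(s')-\tilde z(s')\|\le e^{M_0-\delta(s'-s)}\|z(s)-\tilde z(s)\|.$$
Both curves are bounded, so letting $s\to-\infty$ gives $z=\tilde z$.

Every element of $\Theta$ and every point of $\omega$ is a limit along some free ultrafilter. So Theorem 1(ii) proves (i). It also shows that $\{x_n\}$ and $\{x_n'\}$ have the same limit along every free ultrafilter, which proves (ii).

For $p\in F$, let $I(p)$ be the set of $\sigma\in[0,1]$ such that $p$ solves $\mathrm{VI}(\sigma)$. Since $g_\sigma$ is affine in $\sigma$, this is a closed interval, possibly empty. By (i) and Theorem 1(ii), $x_n\to p$ if and only if the constant curve $p$ is a $\theta$-trajectory for every $\theta\in\Theta$. This means that every $\theta\in\Theta$ takes its values in $I(p)$ almost everywhere. By Lemma 4, that is equivalent to $\theta_-,\theta_+\in I(p)$. This proves (iii). ∎

**Corollary 1.** *Let $S$ be $L$-Lipschitz and $f$ be $\kappa$-Lipschitz. Suppose that $\lambda_n\to\lambda$ and $L\lambda+\kappa(1-\lambda)<1$. Then every asymptotically regular orbit of (1) converges strongly to the unique solution of $\mathrm{VI}(\lambda)$.*

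*Proof.* The contraction $Qg_\lambda$ has a fixed point, which solves $\mathrm{VI}(\lambda)$ by Lemma 2. Apply Lemma 4 and Theorem 3(iii). ∎

**Remark 1.** We have $\lambda_{n+1}\le(1-\beta_n)\lambda_n+\alpha_n$. So under (C2), either (C1) or $\sum\alpha_n<\infty$ implies (H1) and $\lambda_n\to0$; see [1, Lemma 2]. The case $\lambda=0$ of Corollary 1 therefore contains [1, Theorem 1]. It allows any Lipschitz $S$ and needs only pointwise convergence of $\{T_n\}$. It also covers summable $\{\alpha_n\}$, which need not satisfy (C1), contrary to what is stated in the proof of [1, Theorem 5].

Asymptotic regularity is assumed in [1, Theorem 1] and is necessary for convergence. It is automatic in the following two situations. The proof of (b) adapts an argument of Reich and Shafrir [17].

**Theorem 4.** *(a) Let $S$, $f$ and the parameters be as in Theorem 3. Suppose that $\sum(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|)<\infty$ and that $\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty$ for bounded $B\subset C$. Then every orbit of (1) is asymptotically regular.*

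*(b) Let $S$ and $f$ be bounded on bounded sets. Suppose that each $T_n$ is firmly nonexpansive and that $\sup_{x\in B}\|T_{n+1}x-T_nx\|\to0$ for bounded $B\subset C$. Then every bounded orbit of (1) is asymptotically regular.*

*Proof.* (a) We have
$$\|x_{n+2}-x_{n+1}\|\le q_{n+1}\|x_{n+1}-x_n\|+\|W_{n+1}x_n-W_nx_n\|.$$
The last terms are summable because the orbit is bounded. The assertion follows from (11) and dominated convergence.

(b) Let $R=\limsup\|x_{n+1}-x_n\|$, and choose a free ultrafilter $\mathcal U$ along which this upper limit is attained. For $i,j\in\mathbb Z$ put
$$D(i,j)=\lim_{\mathcal U}\|x_{n+i}-x_{n+j}\|.$$
For fixed $i$ we have $x_{n+i+1}-T_nx_{n+i}\to0$. Nonexpansiveness, and firm nonexpansiveness with $t=1/2$, therefore give
$$D(i+1,j+1)\le D(i,j),\qquad 2D(i+1,j+1)\le D(i,j+1)+D(i+1,j).$$
The first inequality and the definition of $R$ give $D(i,i+1)=R$ for $i\le0$. The second gives
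$$D(i,i+k+1)\ge2D(i+1,i+k+1)-D(i+1,i+k).$$
By induction on $k$ and the triangle inequality, $D(i,i+k)=kR$ whenever $k\ge0$ and $i+k\le0$. Since $D$ is bounded, $R=0$. ∎

**Example 1.** Let $C=[-1,1]\subset\mathbb R$, $T_nx=\max\{x,0\}$, $S\equiv1$ and $f\equiv-1$. The solution of $\mathrm{VI}(\sigma)$ is $\max\{2\sigma-1,0\}$. For $0<c\le1$ take
$$\beta_n=\frac1{n+1},\qquad\alpha_n=\frac{c\,(1+\sin\log n)}{n+1}.$$
Since $|\theta_{n+1}-\theta_n|=O(\gamma_n)$, we have $\theta_-=\liminf\theta_n=0$ and $\theta_+=\limsup\theta_n=2c/(1+2c)$. By Theorems 3 and 4, the iteration converges if and only if $c\le1/2$. Neither $\alpha_n/\beta_n$ nor $\lambda_n$ converges for any of these values of $c$.

For $L=1$ and $\kappa<1$, condition (H2) says that $\limsup\lambda_n<1$. We now show that it cannot be weakened.

**Theorem 5.** *Suppose that (H1) holds and $\limsup\lambda_n=1$. Then there are a bounded closed convex subset $C$ of a Hilbert space, a nonexpansive $S$, a constant $f$, a point $x_1\in C$, and firmly nonexpansive $T,T':C\to C$ with $F(T)=F(T')\ne\emptyset$, with the following properties. The orbits of (1) for $T_n=T$ and for $T_n=T'$ are both asymptotically regular. The second converges strongly, while the first is not relatively compact.*

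*Proof.* Let $\{e_j\}$ be the standard basis of $\ell^2$. In $\ell^2\oplus\mathbb R$ put
$$C=\{(\xi,\eta):\|\xi\|\le1,\ 0\le\eta\le1\},\qquad S(\xi,\eta)=(\xi,1),\qquad f\equiv0,\qquad x_1=0 .$$
For $j\ge1$ let
$$F_j=\{(\xi,\eta)\in C:\eta\le4^{-j}(2+\langle\xi,e_j\rangle)\},\qquad v_j=(e_j,3\cdot4^{-j}).$$
The sets $F_j$ decrease to $F_\infty=\{(\xi,0):\|\xi\|\le1\}$. The point $v_j$ is the unique point of $F_j$ with largest last coordinate. Let $P_j$ be the metric projection onto $F_j$.

A convex combination of some of the $P_j$ with positive coefficients is firmly nonexpansive. Its fixed point set is the intersection of the corresponding $F_j$, because $\|P_jx\|^2\le\|x\|^2-\|x-P_jx\|^2$. Write $x_n(V)$ for the orbit of (1) with $T_n=V$. By Theorem 4(b), all orbits below are asymptotically regular.

*Claim. If $V$ is a convex combination of $P_1,\dots,P_j$ with positive coefficients, then $v_j$ is a cluster point of $x_n=x_n(V)$.*

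For $i\le j$, the orthogonal projection onto $H_j=\operatorname{span}\{e_1,\dots,e_j\}\oplus\mathbb R$ maps $F_i$ into itself. Hence $P_i(H_j)\subset H_j$, and the orbit lies in the compact set $C\cap H_j$. Since $x_n-Vx_n\to0$, its cluster points belong to $F_j$.

Suppose that $v_j$ is not one of them. The function $\langle Sv_j-v_j,\cdot-v_j\rangle$ is negative on $F_j\setminus\{v_j\}$. So there is $\varepsilon>0$ such that its value at $x_k$ is at most $-\varepsilon$ for large $k$. Apply Lemma 1 to
$$x_{k+1}-v_j=\big[a_k(Sx_k-Sv_j)+(1-\gamma_k)(Vx_k-v_j)\big]+\big[a_k(Sv_j-v_j)-\beta_kv_j\big].$$
For large $k$ this gives
$$\|x_{k+1}-v_j\|^2\le\|x_k-v_j\|^2-2\varepsilon a_k+M\beta_k .$$
Summing, we find $M_1>0$ such that $t_n-t_m\le M_1\big(1+\sum_{k=m}^{n-1}\beta_k\big)$ for all large $m$ and all $n>m$.

For large $n$, choose $m$ with $2M_1\le t_n-t_m\le2M_1+1$. Then $\sum_{k=m}^{n-1}\beta_k\ge1$. We have $1-\lambda_{k+1}=(1-\gamma_k)(1-\lambda_k)+\beta_k$, and $1-\gamma_k\ge e^{-2\gamma_k}$ for large $k$. Therefore
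$$1-\lambda_n\ge\Big(\sum_{k=m}^{n-1}\beta_k\Big)\prod_{k=m}^{n-1}(1-\gamma_k)\ge e^{-4M_1-2}.$$
This contradicts $\limsup\lambda_n=1$ and proves the claim.

Put $V_1=P_1$ and $n_0=0$. Given $V_j$, use the claim to choose $n_j>n_{j-1}$ with $\|x_{n_j}(V_j)-v_j\|<1/j$. Then set
$$\varepsilon_j=2^{-j}/n_j,\qquad V_{j+1}=(1-\varepsilon_j)V_j+\varepsilon_jP_{j+1}.$$
Since $\operatorname{diam}C<3$, the $V_j$ converge uniformly on $C$ to a mapping $T$, and $\sup_C\|T-V_j\|\le6\cdot2^{-j}/n_j$. As $\sum\varepsilon_j<\infty$, $T$ is a convex combination of all the $P_j$ with positive coefficients. So $F(T)=F_\infty$.

Each step of (1) is nonexpansive, so $\|x_n(T)-x_n(V_j)\|\le n\sup_C\|T-V_j\|$. Hence $x_{n_j}(T)-v_j\to0$, and $\{x_n(T)\}$ is not relatively compact. If $T'$ is the projection onto $F_\infty$, then $x_{n+1}(T')=(0,a_n)\to0$. ∎

## 4. Applications to zeros of m-accretive operators

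Let $A\subset E\times E$ be m-accretive, with $A^{-1}(0)\ne\emptyset$ and $D(A)\subset C$. For $r>0$, the resolvent $J_r=(I+rA)^{-1}$ is a firmly nonexpansive self-mapping of $C$ with fixed point set $A^{-1}(0)$. The resolvent identity gives
$$\|J_rx-J_{r'}x\|\le\frac{|r-r'|}{r}\,\|x-J_rx\|.\tag{12}$$
The following result assumes neither asymptotic regularity nor bounded variation of the parameters.

**Theorem 6.** *Let $S,f:C\to C$ be Lipschitz with constants $L$ and $\kappa$. Assume (H1), (H2) and $r_n\to r\in(0,\infty)$, where $r_n>0$. Let $x_1\in C$ and*
$$\begin{cases}y_n=\alpha_nSx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n.\end{cases}$$
*Then $\{x_n\}$ is relatively compact, and its limit set is $\{z^\theta(0):\theta\in\Theta\}\subset F=A^{-1}(0)$. It converges strongly if and only if $\mathrm{VI}(\theta_-)$ and $\mathrm{VI}(\theta_+)$ have a common solution, and this solution is then the limit.*

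*Proof.* By (12), $J_{r_n}\to J_r$ uniformly on bounded sets. The orbit is bounded by Theorem 3 and asymptotically regular by Theorem 4(b). The conclusions follow from Theorem 3. ∎

**Corollary 2.** *Let $S=J_r$ and let $f$ be a contraction. Assume (H1), $r_n\to r>0$ and $\limsup\lambda_n<1$. Then the sequence in Theorem 6 converges strongly to the solution of $\mathrm{VI}(0)$ on $A^{-1}(0)$.*

*Proof.* Condition (H2) holds with $L=1$. The fixed point $p$ of $Qf$ solves $\mathrm{VI}(0)$ and satisfies $Sp=p$. Hence it solves $\mathrm{VI}(\sigma)$ for every $\sigma\in[0,1]$, and Theorem 6 applies. ∎
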